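# One ADMM Step on a Fixed Hidden Layer Attains the Exact Minimax Classification Rate, Even for Singular Inputs

Claude

*Autonomous unpublished manuscript*

This paper strengthens Theorem 1 of Yu, Han, Tang and Wu [1] and has five parts. Appendix A adds a fixed linear filter to their network. Appendix B states the results. The first ADMM iterate attains the exact minimax order for every Sobolev smoothness and Tsybakov exponent, and the inputs need not have a density. In contrast, the hinge loss minimizer of [1] can miss even the rate claimed there. Appendixes C, D and E prove the upper bound, the minimax lower bound and the counterexample.

## Appendix A The filtered equivalent model

Let $d\ge2$ and $X=\{x\in\mathbb R^d:|x|\le1/2\}$. The sample $D=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times\{-1,1\}$. Put $f_\rho(x)=\mathbb E[y|x]$, and write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The excess misclassification risk is
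$$\Delta(f)=\mathcal R(\operatorname{sgn}f)-\mathcal R(\operatorname{sgn}f_\rho)=\int_{\operatorname{sgn}f\ne\operatorname{sgn}f_\rho}|f_\rho|\,d\rho_X .$$

Following Fang, Lin and Xu [2], the model of [1] fixes directions $\alpha_j\in\mathbb S^{d-1}$ and biases $b_k=-\frac12+\frac k\ell$. It then uses the ADMM scheme of [3] to compute
$$f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(1-y_if(x_i))_+,\qquad \mathcal H=\operatorname{span}\{\sigma(\alpha_j\cdot x-b_k):1\le j\le n,\ 1\le k\le\ell\}.\tag{A1}$$
Its Theorem 1, in the form derived in [1, Appendix C], assumes that $f_\rho\in W_2^r$ with $r\le(d+1)/2$ and that the distortion $D_{\rho_X}$ is finite. The latter means that $\rho_X$ has a bounded density. For $n\asymp\ell^{d-1}$ and $n\ell\asymp(m/\log m)^{d/(2r+d)}$, the theorem asserts that, with confidence $1-\theta$,
$$\Delta(f_D)\le cD_{\rho_X}(m/\log m)^{-r/(2r+d)}\log(4/\theta).\tag{A2}$$
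We read $f_\rho$ as the regression function, as in [2], from which the approximation lemma of [1] is taken.

We keep this hidden layer and add the two biases $b_{-1},b_0$. We require two properties.

- The directions are quasi-uniform: their separation and covering radius are both of order $n^{-1/(d-1)}$. Minimal Riesz $\tau$-energy points with $\tau>d-1$ have this property [4].
- The activation is Borel and bounded by a fixed constant, and $|\sigma(u)-\mathbf 1_{u>0}|\le1/(n\ell)$ for $|u|\ge1/\ell$. Every bounded sigmoid satisfies this after dilation. For the logistic function the factor $\ell\log(n\ell)$ suffices.

Take an integer $L\le\ell$, put $n=L^{d-1}$, and choose weights $w_\nu\asymp\nu^{d-1-2r}$ for $1\le\nu\le L$. Let $\omega\in(0,1]$ be a small constant, depending only on $d$ and on the constants in the two properties. Define the univariate networks
$$S_\nu(u)=e^{i\omega\nu b_{-1}}\sigma(u-b_{-1})+\sum_{k=0}^{\ell}\big(e^{i\omega\nu b_k}-e^{i\omega\nu b_{k-1}}\big)\sigma(u-b_k)$$
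and the filtered features
$$\Phi(x)=\Big(\sqrt{w_\nu/n}\,\operatorname{Re}S_\nu(\alpha_j\cdot x),\ \sqrt{w_\nu/n}\,\operatorname{Im}S_\nu(\alpha_j\cdot x)\Big)_{j\le n,\ \nu\le L}\in\mathbb R^{2L^d}.\tag{A3}$$
Every function $\mu\cdot\Phi$ is a network with one hidden layer of $n(\ell+2)$ fixed neurons.

> **Algorithm A1** One-step filtered equivalent model
>
> **Input:** the sample $D$ and the parameters $L,\ell,\lambda,(w_\nu)$.
>
> 1. Form the matrix $A$ with rows $\Phi(x_i)^T$, and put $\widehat\Sigma=A^TA/m$.
> 2. Starting from $(0,y,0)$, apply the update [1, (A8)] once, with $\alpha/\beta=m\lambda$:
> $$\mu^1=(\beta A^TA+\alpha I)^{-1}\beta A^Ty=(\widehat\Sigma+\lambda I)^{-1}A^Ty/m.$$
>
> **Output:** $f_D^1=\mu^1\cdot\Phi$.

Thus training consists of one ridge regression.

## Appendix B The first iterate and the limit of ADMM

Let $q\ge0$, $0\le\gamma\le d$, $M\ge1$ and
$$s:=r-(d-\gamma)/2>0.$$
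The class $\mathcal P=\mathcal P(r,q,\gamma,M)$ consists of all $\rho$ such that $f_\rho$ is the trace of a function with $W_2^r(\mathbb R^d)$ norm at most $M$, and
$$\rho_X(B(x,h))\le Mh^\gamma,\qquad \rho_X(|f_\rho|\le u)\le Mu^q\qquad(x\in\mathbb R^d,\ h,u>0).\tag{B1}$$
The trace is defined in Lemma 1. It is the ordinary restriction when $\gamma=d$ or $r>d/2$.

The setting of (A2) is $\gamma=d$, $q=0$. Smaller $\gamma$ admits unbounded densities and measures on manifolds or fractals, and $\gamma=0$ imposes no condition on $\rho_X$. Define
$$t=t_m=\begin{cases}m^{-2s/(4s+(2+q)\gamma)},&\text{(I) } r<d/2,\\[2pt] (\log m/m)^{1/(4+q)},&\text{(II) } r=d/2\text{ and }(q,\gamma)\ne(0,d),\\[2pt] m^{-r/((2+q)r+d)},&\text{(III) otherwise.}\end{cases}$$
Choose the parameters so that
$$\lambda\asymp t^{2+q},\qquad L\asymp\lambda^{-1/(2s)},\qquad \ell\ge\begin{cases}L^{\max\{1,\,r-(d-1)/2\}},&\gamma=d,\\ L^{r+d},&\gamma<d.\end{cases}\tag{B2}$$
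Throughout, $m$ is sufficiently large. The constants $c,C>0$ and the threshold for $m$ are uniform over $\mathcal P$.

**Theorem 1.** Let $\rho\in\mathcal P$, assume (B2), and put $\theta_m=C\exp(-c\,t^{-\min\{1,d/r\}})$. For every $\theta\in(0,1)$, with confidence at least $1-\theta-\theta_m$,
$$\Delta(f_D^1)\le C\Big[t_m^{1+q}+\Big(\frac{\log(1/\theta)}m\Big)^{\frac{1+q}{2+q}}\Big].\tag{B3}$$
Moreover, $\mathbb E\Delta(f_D^1)\le Ct_m^{1+q}$. The bound in expectation also holds for a hold-out choice of the parameters that does not use $r,q,\gamma$ or $M$.

**Theorem 2.** If $M$ exceeds a constant depending on $d,r,q,\gamma$, then every learning algorithm $\hat f$ satisfies $\sup_{\rho\in\mathcal P}\mathbb E\Delta(\hat f)\ge ct_m^{1+q}$.

Under the assumptions of (A2) we may take $\ell=L$, so the width is of order $m^{d/(2r+d)}$. Theorem 1 then gives, for every $\theta$, with confidence $1-\theta$,
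$$\Delta(f_D^1)\le Cm^{-r/(2r+d)}\log(4/\theta).$$
Indeed, (B3) applies with $\theta/2$ when $\theta\ge2\theta_m$, and otherwise the right side exceeds $1$ for a suitable $C$. So the factor $\log m$ in (A2) disappears. Theorem 1 also removes the upper limit on $r$ and the finite distortion assumption, and its rate is faster by a power of $m$ when $q>0$. The logarithm in case (II) is necessary, by Theorem 2.

The next result shows that some change to the estimator (A1) is needed. Its activation is $\phi(4\ell u)$ with $\phi=\mathbf 1_{[1,\infty)}$, which is admissible in [2].

**Theorem 3.** Let $r>\max\{2,d/2\}$ and $0<\varepsilon<(r-2)/2$. Take $\ell=m^{1/(2r+d)+o(1)}$, any $n\asymp\ell^{d-1}$ quasi-uniform directions, and $\sigma(u)=\mathbf 1_{u\ge1/(4\ell)}$. For each large $m$ there is a distribution with affine $f_\rho$, whose Sobolev norm and input density are bounded independently of $m$, with the following property. With probability at least $1-1/m$, every minimizer in (A1) satisfies $\Delta(f_D)\ge c\,\ell^{-2-2\varepsilon}$.

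The right side of (A2) is $\ell^{-r+o(1)}$. Hence (A2), as a uniform bound on Sobolev balls, is false for $d\ge4$ and $d/2<r\le(d+1)/2$. The gap is in [1, (C1)], which measures the hinge risk from $f_\rho$ although that risk is minimized by $\operatorname{sgn}f_\rho$.

The closest general result known to us is due to Audibert and Tsybakov [5]. For bounded densities, their Theorem 4.2, applied with the $L^2$ entropy of a Sobolev ball, gives the first exponent below. For $r\ne d/2$, Theorems 1 and 2 give the second:
$$\frac{r(1+q)}{2r+d+q\,(r+d/2)},\qquad\qquad \frac{r(1+q)}{2r+d+q\max\{r,d/2\}}.$$
The rate in case (III) is the one found in [5] for the smaller Hölder classes. Binev et al. [6] reach it up to logarithms on certain Besov classes by adaptive partitioning. For $q=0$ and $\gamma=d$ the minimax order is classical [7]; see [8] for kernel classifiers. We know of no earlier determination of the order in case (II), or in case (I) with $(q,\gamma)\ne(0,d)$.

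Approximation with fixed directions goes back to Petrushev [9]. The recent papers [10, 11] obtain optimal Sobolev approximation for all $r$ with particular smooth activations, and need fewer neurons than (B2) when $r>(d+1)/2$. Our argument requires a sharp weighted bound on the coefficients as well, which we prove directly.

## Appendix C Proof of Theorem 1

We bound the bias in $L^2_{\rho_X}$ and the noise pointwise. The noise then contributes only where $|f_\rho|$ is small or the leverage is unusually large. We write $g(x)=\int\hat g(\xi)e^{i\xi\cdot x}d\xi$, and denote by $g^{\le R}$ the part of $g$ with $|\xi|\le R$. The first lemma is a classical trace estimate.

**Lemma 1.** For $g\in W_2^r(\mathbb R^d)$, the functions $g^{\le R}$ converge in $L^2_{\rho_X}$ as $R\to\infty$. The limit, called the trace and again denoted by $g$, satisfies $\|g-g^{\le R}\|_\rho\le CR^{-s}\|g\|_{W_2^r}$ for $R\ge1$.

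*Proof.* If $h$ has spectrum in $B(0,R)$, then $h=h*\varphi_R$, where $\varphi_R=R^d\varphi(R\,\cdot)$ for a fixed Schwartz function $\varphi$. Hence $|h|^2\le C|h|^2*|\varphi_R|$. By (B1), $\int|\varphi_R(x-z)|\,d\rho_X(x)\le CR^{d-\gamma}$ for every $z$. Therefore $\|h\|_\rho\le CR^{(d-\gamma)/2}\|h\|_2$. Apply this to the dyadic frequency shells of $g$ and sum. ∎

**Lemma 2.** Put $\Gamma=\max_{\nu\le L}w_\nu\nu^2/\ell^2$. Then $\Gamma\le CnL^{-2r}$, and $L\Gamma\le CL^{-2r}$ if $\gamma<d$. Moreover, there are $1/\ell$-periodic functions $p_\nu$ such that, for $|u|\le1/2$,
$$|S_\nu(u)-e^{i\omega\nu u}p_\nu(u)|\le\frac{3\nu}{n\ell},\qquad |p_\nu-1|\le\frac{C\omega\nu}\ell\le\frac12.\tag{C1}$$

*Proof.* The bounds on $\Gamma$ follow from (B2) and $w_\nu\nu^2\le C\max\{1,L^{d+1-2r}\}$.

Let $\sigma_0$ equal $\sigma$ on $(-1/\ell,1/\ell)$ and $\mathbf 1_{u>0}$ elsewhere. Replacing $\sigma$ by $\sigma_0$ changes $S_\nu$ by at most $(1+2\nu)/(n\ell)$. For $u\in[b_k,b_{k+1})$ the new sum telescopes to
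$$e^{i\omega\nu b_{k-1}}+\sum_{k'=k}^{k+1}\big(e^{i\omega\nu b_{k'}}-e^{i\omega\nu b_{k'-1}}\big)\sigma_0(u-b_{k'}).$$
After division by $e^{i\omega\nu u}$, this depends only on $u-b_k$ and differs from $1$ by at most $C\omega\nu/\ell$. ∎

The next proof uses the Neumann series argument familiar from irregular sampling theory [12].

**Lemma 3.** There is $f_0=\mu_0\cdot\Phi$ with $|\mu_0|\le C$ and $\|f_0-f_\rho\|_\rho^2\le C\lambda$.

*Proof.* We first expand $f_\rho$ on a polar frequency grid. Put $R=\omega L$. Partition $B(0,R)$ into cells $Q_{j\nu}$, on which $\omega(\nu-1)<|\xi|\le\omega\nu$ and $\alpha_j$ is the direction nearest to $\xi/|\xi|$. By quasi-uniformity,
$$|Q_{j\nu}|\le C\nu^{d-1}/n,\qquad |\xi-\omega\nu\alpha_j|\le C_1\omega\quad(\xi\in Q_{j\nu}).$$
Fix a real $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $X$. For $g\in W_2^r$ define
$$c_{j\nu}=\int_{Q_{j\nu}}\hat g,\qquad Tg=\sum_{j,\nu}c_{j\nu}e^{i\omega\nu\alpha_j\cdot x},\qquad Ug=\chi\,(g^{\le R}-Tg).$$
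Let $K(\xi)=\sup_{|z|\le1}|\nabla\hat\chi(\xi+z)|$, and require $C_1\omega\le\min\{1,1/(4\|K\|_1)\}$. The mean value theorem gives $|\widehat{Ug}|\le C_1\omega\,|\hat g|*K$. In the equivalent Sobolev norm $\|(\Lambda+|\xi|)^r\hat g\|_2$, Young's inequality yields
$$\|U\|\le C_1\omega\int(1+|\xi|/\Lambda)^rK(\xi)\,d\xi\le\tfrac12$$
for a large constant $\Lambda$.

Let $f$ be the function of norm at most $M$ with trace $f_\rho$, and take $g=(I-U)^{-1}f$. Then $\|g\|_{W_2^r}\le C$. Since $Ug$ is smooth and compactly supported, $f_\rho=Tg+(g-g^{\le R})$ in $L^2_{\rho_X}$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\|f_\rho-Tg\|_\rho^2\le CL^{-2s},\qquad \sum_{j,\nu}\frac n{w_\nu}|c_{j\nu}|^2\le C\sum_{j,\nu}\nu^{2r}\int_{Q_{j\nu}}|\hat g|^2\le C.\tag{C2}$$

Let $\bar p_\nu$ be the mean of $p_\nu$, and set
$$h(x)=\sum_{j,\nu}c_{j\nu}S_\nu(\alpha_j\cdot x)/\bar p_\nu,\qquad f_0=\operatorname{Re}h.$$
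Since $|\bar p_\nu|\ge1/2$, (C2) gives $|\mu_0|\le C$. As $L^{-2r}\le L^{-2s}\asymp\lambda$, it remains to show that $\|h-Tg\|_\rho^2\le CL^{-2r}$.

If $\gamma<d$, then (C1) and (C2) give, on $X$,
$$|h-Tg|^2\le C\Big(\sum_{j,\nu}|c_{j\nu}|\nu/\ell\Big)^2\le CL\Gamma\le CL^{-2r}.$$

Let $\gamma=d$. By the same calculation, replacing $S_\nu$ by $e^{i\omega\nu u}p_\nu$ changes $h$ by a function whose square is at most $CL\Gamma/n^2\le CL^{-2r}$. After this replacement, expand each $p_\nu-\bar p_\nu$ in its Fourier series. Then $h-Tg$ becomes an exponential series with frequencies
$$(\omega\nu+2\pi\ell k)\alpha_j,\qquad k\in\mathbb Z\setminus\{0\}.$$
These have modulus at least $5L$, and for each $j$ they are $\omega$-separated. The directions are $c/L$-separated. Hence every unit ball contains at most $C$ of the frequencies, counted with multiplicity.

Schur's test now bounds the Gram matrix of these exponentials in $L^2(\chi^2dx)$. Since $\rho_X$ has a bounded density, Parseval's identity for $p_\nu-\bar p_\nu$ bounds the squared $L^2_{\rho_X}$ norm of the series by
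$$C\sum_{j,\nu}|c_{j\nu}|^2\nu^2/\ell^2\le C\Gamma/n\le CL^{-2r}.\qquad∎$$

Put $W=\sum_{\nu\le L}w_\nu$. By (C1), $|\Phi|^2\le CW$. Define the covariance and the ridge leverage function (see [13]) by
$$\Sigma=\int\Phi\Phi^Td\rho_X,\qquad v(x)=\Phi(x)^T(\Sigma+\lambda I)^{-1}\Phi(x)\le CW/\lambda .$$

**Lemma 4.** We have $m\lambda/W\ge ct^{-\min\{1,d/r\}}$. Moreover, there is a constant $C_2$ such that $E=\{v>C_2mt^2\}$ satisfies $\int_Ev\,d\rho_X\le Cm\lambda$.

*Proof.* In case (I), $W/\lambda\asymp L^{d-2r+2s}=L^\gamma\asymp mt^2$. In case (II), $W/\lambda\asymp t^{-2-q}\log m\asymp mt^2$. In both cases $m\lambda/W\asymp t^{-2}$, and $E$ is empty for large $C_2$.

If $(r,q,\gamma)=(d/2,0,d)$, then $W\asymp\log m$ and $\int v\,d\rho_X\le2L^d\asymp t^{-2}\asymp m\lambda$. Both claims follow.

Now let $r>d/2$. Then $W\asymp1$ and $m\lambda\asymp t^{-d/r}$, which proves the first claim. For an integer $1\le J\le L$, define $\Phi_J$ from (A3) as follows. For $\nu>J$, replace $S_\nu$ by zero. For $\nu\le J$, replace it by the Taylor polynomial of $e^{i\omega\nu u}$ of degree $2J-1$, whose error is at most $(e/4)^{2J}$. By Lemma 2,
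$$|\Phi-\Phi_J|^2\le C\Big(\sum_{\nu>J}w_\nu+L\Gamma+(e/4)^{4J}\Big)\le CJ^{d-2r}.$$
The polynomial map $\Phi_J$ takes values in a subspace of dimension at most $(2J)^d$. Hence the eigenvalues of $\Sigma_E=\int_E\Phi\Phi^Td\rho_X$ beyond the largest $(2J)^d$ have sum at most $C\rho_X(E)J^{d-2r}$. Since $\Sigma_E\preceq\Sigma$,
$$\int_Ev\,d\rho_X\le\operatorname{tr}\big[\Sigma_E(\Sigma_E+\lambda I)^{-1}\big]\le C\big(J^d+\rho_X(E)J^{d-2r}/\lambda\big).$$
As $L\ge c\lambda^{-1/(2r)}$, we can choose $J\asymp1+(\rho_X(E)/\lambda)^{1/(2r)}$. Take $C_2=1$ and put $z=t^{-q}\rho_X(E)$. Then
$$t^{-d/r}z=mt^2\rho_X(E)\le\int_Ev\,d\rho_X\le C\big(1+t^{-d/r}z^{d/(2r)}\big).$$
Because $d/(2r)<1$, this forces $z\le C$, and the second claim follows. ∎

Let $\bar f=\bar\mu\cdot\Phi$ be the conditional mean of $f_D^1$ given the inputs. It is the output of Algorithm A1 when each $y_i$ is replaced by $f_\rho(x_i)$.

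**Lemma 5.** With probability at least $1-\theta_m$ over the inputs,
$$\Sigma+\lambda I\preceq2(\widehat\Sigma+\lambda I),\qquad \|\bar f-f_\rho\|_\rho^2\le C\lambda.\tag{C3}$$

*Proof.* We use the matrix Chernoff inequality [14]. For $m$ independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $B$, it states that their average has an eigenvalue below $1/2$ with probability at most $pe^{-m/(8B)}$. Apply it to
$$(\Sigma+\lambda I)^{-1/2}\big(\Phi(x_i)\Phi(x_i)^T+\lambda I\big)(\Sigma+\lambda I)^{-1/2},$$
with $p=2L^d$ and $B=CW/\lambda$. This gives the first inequality in (C3).

The variables $(f_0-f_\rho)^2(x_i)$ lie in $[0,CW]$ and have mean at most $C\lambda$. By Bernstein's inequality, their average is at most $C\lambda$ except with probability $e^{-cm\lambda/W}$. Since $L$ is polynomial in $1/t$, Lemma 4 bounds the sum of the two failure probabilities by $\theta_m$.

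The vector $\bar\mu$ minimizes the quadratic function $Q(\mu)=\frac1m\sum_i(\mu\cdot\Phi-f_\rho)^2(x_i)+\lambda|\mu|^2$. Therefore, on the two events,
$$\tfrac12\|\bar f-f_0\|_\rho^2\le(\bar\mu-\mu_0)^T(\widehat\Sigma+\lambda I)(\bar\mu-\mu_0)=Q(\mu_0)-Q(\bar\mu)\le C\lambda .$$
Lemma 3 completes the proof. ∎

**Lemma 6.** Fix inputs satisfying (C3), and put $F=\big\|\big(|f_D^1-\bar f|-|f_\rho|/2\big)_+\big\|_\rho$. With conditional probability at least $1-\theta$,
$$F\le C\sqrt\lambda+4\sqrt{\log(1/\theta)/m}.$$

*Proof.* We have $f_D^1(x)-\bar f(x)=\sum_ik_i(x)(y_i-f_\rho(x_i))$, where $k_i(x)=m^{-1}\Phi(x)^T(\widehat\Sigma+\lambda I)^{-1}\Phi(x_i)$. By (C3), $\sum_ik_i(x)^2\le2v(x)/m$. Hoeffding's inequality bounds the probability of $|f_D^1(x)-\bar f(x)|>u$ by $2e^{-mu^2/(4v(x))}$. Integrating this tail gives
$$\mathbb EF^2\le\int\frac{8v}m\exp\Big(-\frac{mf_\rho^2}{16v}\Big)d\rho_X .$$
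The integral over $E$ is at most $C\lambda$ by Lemma 4. Outside $E$ the integrand is at most $Ct^2e^{-cf_\rho^2/t^2}$. As in [5, Lemma 3.1], split into dyadic ranges of $|f_\rho|/t$ and use (B1). This bounds the remaining integral by $Ct^{2+q}$. Thus $\mathbb EF\le C\sqrt\lambda$.

The function $F$ is convex in $y\in\mathbb R^m$. It is also $\sqrt{2/m}$-Lipschitz, because (C3) implies
$$\Big\|\sum_iz_ik_i\Big\|_\rho^2\le\frac2{m^2}z^TA(\widehat\Sigma+\lambda I)^{-1}A^Tz\le\frac2m|z|^2 .$$
A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $u$ with probability at most $e^{-u^2/8}$ [15, Theorem 6.10]. The claim follows. ∎

*Proof of Theorem 1.* Put
$$G=|\bar f-f_\rho|+\big(|f_D^1-\bar f|-|f_\rho|/2\big)_+ .$$
Where $f_D^1$ and $f_\rho$ have different signs, $|f_\rho|\le|f_D^1-f_\rho|$, and hence $|f_\rho|\le2G$. Splitting at $|f_\rho|=u$ gives
$$\Delta(f_D^1)\le Mu^{1+q}+4\|G\|_\rho^2/u .$$
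Choose $u^{2+q}=t^{2+q}+\log(1/\theta)/m$. Lemmas 5 and 6 give $\|G\|_\rho^2\le Cu^{2+q}$, which proves (B3). For the expectation, integrate the conditional bound over $\theta$ and use $\Delta\le1$, $1/m\le C\lambda$ and $\theta_m\le Ct^{1+q}$.

For the hold-out statement, put $k=\lceil\log m\rceil$. On half of the sample, run Algorithm A1 with $w_\nu=\nu^{d-1-2r'}$ for all
$$r'\in\{j/k:1\le j\le k^2\},\qquad L,\ell,1/\lambda\in\{2^j:0\le j\le k^2\},\quad L\le\ell .$$
Select the candidate with the fewest errors on the other half. Some candidate satisfies (B2) and $|r'-r|\le1/k$. Its $L$ is polynomial in $m$, so $w_\nu\asymp\nu^{d-1-2r}$, and its expected excess risk is at most $Ct^{1+q}$.

By (B1), the excess $0$–$1$ loss of any $f$ has second moment at most $\inf_u(Mu^q+\Delta(f)/u)\le C\Delta(f)^{q/(1+q)}$. Let $\widehat\Delta(f)$ be its average over the second half. Bernstein's and Young's inequalities show that, with confidence $1-\theta$, all $O(k^8)$ candidates satisfy
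$$|\widehat\Delta(f)-\Delta(f)|\le\tfrac12\Delta(f)+C\big(\log(k/\theta)/m\big)^{(1+q)/(2+q)} .$$
So the selected candidate has at most three times the smallest excess risk, plus a multiple of the last term. By Lemma 4, $m\lambda$ grows at least like a power of $m$. The last term therefore contributes $O(t^{1+q})$ to the expectation. ∎

## Appendix D Proof of Theorem 2

We use Assouad's hypercube method as in [5], with the uncertain mass placed on small islands. In case (II) each island carries a dyadic version of Moser's logarithmic bump.

Fix a cube $Q\subset X$, a ball $B_0\subset X$, and $\chi_0\in C_c^\infty$ that equals $1$ on $B_0$ and vanishes on $Q$. Take a regular grid $z_1,\dots,z_J$ in $Q$ and $H_0=c_0J^{-1/d}\le1$ such that the balls $B(z_i,H_0)\subset Q$ are disjoint. Let $\psi\in C_c^\infty(B(0,1))$ equal $1$ on $B(0,1/2)$. For $H\le H_0$, an integer $K\ge1$ and $e\in\{-1,1\}^J$, put
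$$u_k(x)=\sum_{i=1}^Je_i\,\psi\big(2^k(x-z_i)/H\big),\qquad g_e=\frac1K\sum_{k=0}^{K-1}u_k .$$
Then $g_e=e_i$ on the island $B(z_i,h)$, where $h=2^{-K}H$.

**Lemma 7.** If $K=1$ or $r=d/2$, then $\|g_e\|_{W_2^r}^2\le CJH^{d-2r}/K$.

*Proof.* For integers $p\ge0$, disjointness of the supports gives $\|u_k\|^2_{W_2^p}\le CJ(2^{-k}H)^{d-2p}$. Interpolation extends this to all $p\ge0$, which settles $K=1$. For $r=d/2$ and $k\le k'$,
$$|\langle u_k,u_{k'}\rangle_{W_2^{d/2}}|\le\|u_k\|_{W_2^d}\|u_{k'}\|_2\le CJ2^{-(k'-k)d/2}.$$
The sum over all pairs is at most $CJK$. ∎

*Proof of Theorem 2.* Take $J\asymp mt^{2+q}$, and put $\varrho=t^q/(2J)\asymp1/(mt^2)$. Choose $H$ and $K$ as follows.

- In case (I), take $K=1$ and $H=c_0\varrho^{1/\gamma}\le H_0$. Then $H^{2s}\asymp t^{2+q}$, so $t^2J\asymp H^{2s-\gamma}=H^{2r-d}$.
- In case (II), take $H=H_0$, and $K$ such that $h\asymp\varrho^{1/\gamma}$. Then $h/H\asymp t^{q/\gamma}J^{1/d-1/\gamma}$. This decays polynomially in $m$, because $(q,\gamma)\ne(0,d)$. Hence $K\asymp\log m\asymp t^2J$.
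- In case (III), take $K=1$ and $H=H_0$. Then $J\asymp t^{-d/r}$, so $t^2J\asymp H^{2r-d}$.

In each case $\varrho\le Ch^\gamma$, and Lemma 7 gives $\|tg_e\|_{W_2^r}\le C$.

Let $\rho_X$ put mass $\varrho$ uniformly on each island and the remaining mass uniformly on $B_0$. Let $\rho_e$ have this marginal and the regression function $\chi_0/2+tg_e$. A ball of radius $R\le h$ has island mass at most $C\varrho(R/h)^d\le CR^\gamma$. For $h\le R\le1$ it has island mass at most $C\varrho(1+JR^d)\le CR^\gamma$. Also, $|f_{\rho_e}|$ equals $t$ with probability $t^q/2$ and equals $1/2$ otherwise. Thus every $\rho_e$ belongs to $\mathcal P$ when $M$ is large.

If $e$ and $e'$ differ only in coordinate $i$, the Kullback–Leibler divergence of the two sample laws is at most $Cm\varrho t^2\le C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-C}/2$. Apply this to $\operatorname{sgn}\hat f(x)$ for each $x$ in island $i$. Integrating over the islands and averaging over $e$ gives
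$$\max_e\mathbb E\Delta(\hat f)\ge cJ\varrho t\ge ct^{1+q}.\qquad∎$$

## Appendix E Proof of Theorem 3

We place the Bayes boundary close to a neuron's hyperplane and show that the hinge minimizer misclassifies a fixed fraction of the gap between them.

Put $N=n\ell$, $\Omega=B(0,1/4)$ and $\Omega'=B(0,1/8)$. Each neuron has the form $\sigma_h=\mathbf 1_{\alpha\cdot x\ge z}$, where $h=\{\alpha\cdot x=z\}$ and $z\in-\frac12+\frac1\ell(\mathbb Z+\frac14)$.

**Lemma 8.** If $x\in X$ is within $1/(16\ell)$ of the hyperplanes of two different neurons, then the sine of their angle is at least $c/\ell$.

*Proof.* Let the parameters be $(\alpha,z)$ and $(\alpha',z')$. Thresholds in one direction differ by at least $1/\ell$. So $\alpha\ne\alpha'$, and $|\alpha-\alpha'|\ge c/\ell$. Also $|z+z'|\ge1/(2\ell)$, so $|(\alpha+\alpha')\cdot x|\ge3/(8\ell)$. The sine equals $|\alpha-\alpha'||\alpha+\alpha'|/2$, and one of these two norms is at least $\sqrt2$. ∎

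**Lemma 9.** On $\Omega'$ write $g\in\mathcal H$ as $a_0+\sum_ha_h\sigma_h$, where the sum runs over the hyperplanes meeting $\Omega'$. If $|E|\le c/N$ with $c$ small, then
$$|a_0|+\sum_h|a_h|\le CN\int_{\Omega\setminus E}|g|\,dx .$$

*Proof.* Put $\tau=c_1/N$. For $h$ meeting $\Omega'$, let $F_h$ consist of the points of $h\cap B(0,1/5)$ at distance more than $2\tau$ from all other hyperplanes.

Consider a direction whose hyperplanes exclude some points from $F_h$. Its angle with the normal $\alpha$ of $h$ has sine $\vartheta\ge c/\ell$, by Lemma 8. At most $\ell(\vartheta+4\tau)+1\le C\ell\vartheta$ of its hyperplanes are involved, and each excludes area at most $C\tau/\vartheta$. The total excluded area is therefore at most $CN\tau$. For small $c_1$, the area of $F_h$ is bounded below by a positive constant.

The tubes $U_h=\{x+u\alpha:x\in F_h,\ |u|<\tau\}\subset\Omega$ are disjoint. For $x\in F_h$ and $0<u<\tau$ we have $g(x+u\alpha)-g(x-u\alpha)=a_h$. The pairs $(x,u)$ with both points outside $E$ have measure at least $c'/N$. Hence $|a_h|\le CN\int_{U_h\setminus E}|g|$. Sum over $h$, and use $|a_0|\le\inf_{\Omega'}|g|+\sum_h|a_h|$. ∎

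*Proof of Theorem 3.* Choose a neuron $h_0=\{\alpha_1\cdot x=z_0\}$ with $|z_0|\le1/\ell$. Put
$$u=\alpha_1\cdot x-z_0,\qquad \delta=\ell^{-1-\varepsilon},\qquad f_\rho=u-\delta,\qquad T=\{x\in\Omega:0\le u<\delta\}.$$
Let $\rho_X$ have density proportional to $\kappa$ on $T$ and to $1$ on $\Omega\setminus T$. The constant $\kappa\in(0,1)$ is fixed below. Constants written $C_d$ do not depend on it.

On $\Omega$ we have $|f_\rho|\le1/2$, and the neuron $\sigma(\alpha_1\cdot x-b_1)$ equals $1$. So $f^*=2\sigma_{h_0}-1$ agrees on $\Omega$ with an element of $\mathcal H$. It is the Bayes rule outside $T$ and has the wrong sign on $T$.

*Step 1: comparison with $f^*$.* Let $\rho_m$ be the empirical measure. The sets $S=\{(x,y):yf(x)>z\}$, with $f\in\mathcal H$ and $z\in\mathbb R$, have VC dimension at most $N+1$. By the absolute and relative Vapnik–Chervonenkis inequalities [16], with probability at least $1-1/m$ they all satisfy
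$$|\rho(S)-\rho_m(S)|\le\sqrt\eta,\qquad \rho(S)\le2\rho_m(S)+\eta,\qquad \eta=CN\log m/m .\tag{E1}$$
We work on this event. Since $\eta=\ell^{-2r+o(1)}$, we have $\sqrt\eta=o(\delta^2)$ and $N\eta=o(1)$.

Let $\pi$ denote truncation to $[-1,1]$, so that $(1-yf)_+=1-y\pi f+(-yf-1)_+$. Integrating the first bound in (E1) over $z\in[-1,1]$ shows that the true and empirical means of $y\pi f$ differ by at most $2\sqrt\eta$. Comparing the empirical risks of $f_D$ and $f^*$ gives
$$\int(-yf_D-1)_+\,d\rho_m+\int f_\rho(f^*-\pi f_D)\,d\rho_X\le4\sqrt\eta .$$
The part of the second integral over $T$ is at least $-C_d\kappa\delta^2$. Therefore
$$\int(-yf_D-1)_+\,d\rho_m+\int_{\Omega\setminus T}|f_\rho|\,|f^*-\pi f_D|\,dx\le C_d\kappa\delta^2.\tag{E2}$$
Splitting at $|f_\rho|=\delta$ also gives $\int_\Omega|f^*-\pi f_D|\,dx\le C\delta$.

*Step 2: removal of the truncation.* Put $V(z)=|\{x\in\Omega:|f_D(x)|>z\}|$. Both labels have conditional probability at least $1/4$. So (E1) gives $V(z)\le C\rho_m(-yf_D>z)$ whenever $z\ge1$ and $V(z)>C'\eta$.

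Let $z_1=\inf\{z\ge1:V(z)\le C'\eta\}$ and $E=\{x\in\Omega:|f_D(x)|>z_1\}$. Then $|E|\le C'\eta=o(1/N)$, and (E2) yields
$$\int_{\Omega\setminus E}|f_D-\pi f_D|\,dx\le\int_1^{z_1}V(z)\,dz\le C\delta^2 .$$
Thus $g=f_D-f^*$ satisfies $\int_{\Omega\setminus E}|g|\le C\delta$. By Lemma 9, its coefficients on $\Omega'$ have absolute sum at most $CN\delta$. Since $|f_D-\pi f_D|\le|g|$,
$$\int_{\Omega'}|f_D-\pi f_D|\,dx\le C\delta^2+CN\eta\delta=o(\delta).\tag{E3}$$

*Step 3: extrapolation into $T$.* Fix an integer $k>d/\varepsilon$. Let $\varphi$ be a smooth radial probability density on $\alpha_1^\perp$, supported in $|x'|\le1/16$. Define
$$G(u)=\int\varphi(x')\,g\big(x'+(u+z_0)\alpha_1\big)\,dx',\qquad 0<u<(2k+1)\delta .$$
The points involved form a cylinder inside $\Omega'$. A neuron whose hyperplane misses this cylinder, such as $h_0$, contributes a constant to $G$.

For every other neuron, Lemma 8 shows that its angle with $h_0$ has sine $\vartheta\ge c/\ell$. It contributes
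$$a_h\Theta\big((z-(u+z_0)\,\alpha\cdot\alpha_1)/\vartheta\big),$$
where $\Theta$ is the smooth tail function of a one-dimensional marginal of $\varphi$. Hence $|G^{(k)}|\le CN\ell^k$. Taking the $k$-th difference with step $2\delta$ gives
$$|G(u)|\le2^k\sum_{i=1}^k|G(u+2i\delta)|+CN(\delta\ell)^k,\qquad 0<u<\delta .$$
The last term is $o(1)$. For $u\ge2\delta$ we have $f_\rho\ge\delta$, so (E2) and (E3) imply
$$\int_0^\delta|G|\,du\le2^k\int_{2\delta}^{(2k+1)\delta}|G|\,du+o(\delta)\le2^kC_d\kappa\delta+o(\delta).$$
Fix $\kappa$ so that $2^kC_d\kappa\le1/8$. Since $f^*=1$ on $T$, a further use of (E3) gives, for large $m$,
$$\int_0^\delta\!\!\int\varphi(x')\,(1-\pi f_D)\,dx'\,du\le\delta/4 .$$

The integrand is nonnegative, and $1-\pi f_D\ge1$ wherever $f_D\le0$. The part $0<u<\delta/2$ of the cylinder has $\varphi$-weighted volume $\delta/2$. So $f_D>0$ on a subset of it with weighted volume at least $\delta/4$. On this subset $f_\rho\le-\delta/2$. Therefore $\Delta(f_D)\ge c\kappa\delta^2=c'\ell^{-2-2\varepsilon}$. ∎
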